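\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{problem}{\bf Problem}[section]
\newtheorem{example}{\bf Example}[section]
\newtheorem{remark}{\bf Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\mt}{\mathcal{D}}
\newcommand{\mr}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TS}{\mathcal{T}}
\newcommand{\interior}{\mathrm{int}}
\newcommand{\GL}{\mathrm{GL}}

\title{\LARGE\bf Existence and Minimal Size of Finite Bisimulations\\
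for Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study finite bisimulations of a discrete-time switched
linear system that is observed through polytopic regions until it enters a
polytope around the origin or leaves a larger one. We prove that a finite
quotient exists for all choices of these polytopes if and only if every
trajectory that is bounded and bounded away from the origin has finitely many
distinct state transition matrices. Stability is not assumed. Under this
condition, we give an algorithm that returns the smallest quotient. We then
consider stable systems, taking as the two polytopes sublevel sets of a fixed
polyhedral Lyapunov function with ratio $r$. For almost every such system of
dimension $n\geq2$ with at least two subsystems, and for all regions with a
bounded total number of facets, the smallest quotient has $\Theta(r^{ns})$
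states. The exponent $s>0$ is given by a formula that involves only the system
matrices. In this case, the number of arithmetic operations of the algorithm
is optimal up to a logarithmic factor.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Model checking and automata-based synthesis operate on finite graphs, whereas
the models of control theory have a continuum of states. A finite bisimulation
connects the two without loss, since a temporal logic question has the same
answer on the quotient as on the original model. Whether this connection can
be used depends on two questions: does a finite quotient exist, and how many
states must it have?

In this paper, we address both questions for switched linear systems. Our
starting point is the theorem of Aydin Gol, Ding, Lazar and Belta
\cite{GDLB12,GDLB14}, which extends \cite{DLB12} from one subsystem to several.
They assume a common polyhedral Lyapunov function, take two of its sublevel
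sets as the working set and the target set, and show that a refinement
procedure produces a finite bisimulation in finite time. We strengthen this
theorem as follows.
\begin{enumerate}
\item We replace the Lyapunov hypothesis by a condition that is necessary and
sufficient for a finite quotient to exist for all polytopic working sets,
target sets and regions (Thm.~\ref{thm:exist}). Trajectories are stopped when
they enter the target set or leave the working set. The condition holds for
some unstable systems. If all the matrices are nonsingular and Schur, it is
equivalent to the hypothesis of \cite{GDLB12} (Cor.~\ref{cor:converse}).
\item In the setting of \cite{GDLB12}, let $r$ be the ratio of the two levels,
and let $N(r)$ be the number of distinct matrix products with norm above $1/r$.
Fix the system, the Lyapunov function and a bound on the number of facets. Then
the smallest quotient has $O(N(r)^n)$ states, and it is computed with a number
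of arithmetic operations that is polynomial in $r$ (Thm.~\ref{thm:upper}).
\item Under four nondegeneracy conditions, this bound on the number of states
is attained for \emph{every} choice of regions (Thm.~\ref{thm:lower}). For
almost every stable system with $n\geq2$ and at least two subsystems, the
conditions hold for every Lyapunov function of the form used in \cite{GDLB12},
and the size is $\Theta(r^{ns})$, with $s$ given by \eqref{eq:s}
(Thm.~\ref{thm:generic}). The same law holds for the numerical example of
\cite{GDLB12}, where $ns>5.4$.
\end{enumerate}

Finite bisimulations are known for several other classes of systems, including
timed automata \cite{AD94} and controllable linear systems with suitable
observations \cite{TP06}. Incrementally stable switched systems have
approximately bisimilar symbolic models \cite{GPT10}. Fan and Tarraf
\cite{FT15} give a sufficient condition and a necessary condition for variants
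of bisimulation for linear systems with additive inputs from a finite alphabet.
Delimpaltadakis and Gleizer \cite{DG25} bound the tradeoff between the size and
the accuracy of inexact abstractions. For the exact problem considered here,
\cite{GDLB12,GDLB14} are the closest works, and we know of no earlier
characterization of existence or determination of the minimal size.

Our approach is to describe the quotient by one hyperplane arrangement, indexed
by matrix products. For the lower bound, we show that this arrangement has the
largest possible order of cells, and that a fixed fraction of them cannot be
merged. The main tool is Beck's theorem \cite{Beck83}. We also borrow two ideas
from the theory of matrix products. One is to bring a product into good
position using factors from a fixed finite set, as in \cite{AMS95}. The other
is the use of an eigenmeasure of a transfer operator, as in \cite{GL16}.

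Sec.~\ref{sec:prelim} collects the background and Sec.~\ref{sec:problem} states
the problem. Existence and the algorithm are treated in Sec.~\ref{sec:gen}, and
the size of the quotient in Sec.~\ref{sec:size}. We conclude in
Sec.~\ref{sec:concl}.

\section{PRELIMINARIES}\label{sec:prelim}

We write $\#Z$ and $\interior(Z)$ for the cardinality and the interior of a set
$Z$. States are column vectors and linear functionals are row vectors. The
symbol $|\cdot|$ denotes the Euclidean norm, the matrix norm that it induces,
or the length of a word. Polytopes are compact, convex and full-dimensional.
The prefixes of a word include the empty word and the word itself.

\subsection{Transition systems and bisimulations}

A deterministic transition system consists of a state set $Q$, a finite input
set $\Sigma$, a map $\delta:Q\times\Sigma\to Q$ and an observation map $h$ on
$Q$. We extend $\delta$ to words $w\in\Sigma^*$ in the usual way.

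\begin{definition}
An equivalence relation $\sim$ on $Q$ is a \emph{bisimulation} if $x\sim y$
implies $h(x)=h(y)$ and $\delta(x,\sigma)\sim\delta(y,\sigma)$ for all
$\sigma\in\Sigma$. Its classes, with the induced transitions and observations,
form the \emph{bisimulation quotient}.
\end{definition}

The classical Moore equivalence
\begin{equation}\label{eq:moore}
x\approx y\iff h(\delta(x,w))=h(\delta(y,w))\quad\forall w\in\Sigma^*
\end{equation}
is a bisimulation. By induction on $|w|$, it contains every other one. Its
quotient is therefore the smallest bisimulation quotient.

\subsection{Matrix products and Lyapunov functions}

Let $\Sigma=\{1,\ldots,m\}$ and $A_1,\ldots,A_m\in\R^{n\times n}$. For
$w=\sigma_0\ldots\sigma_{k-1}$, put $A_w=A_{\sigma_{k-1}}\cdots A_{\sigma_0}$,
with $A_w=I$ if $w$ is empty. The set of \emph{products} is
$\cS=\{A_w\mid w\in\Sigma^*\}$. It is \emph{free} if distinct words give
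distinct products.

A \emph{polyhedral Lyapunov function} (LF) is a norm $\|x\|=\|Lx\|_\infty$,
where $L$ has full column rank, such that
\begin{equation}\label{eq:lf}
\|A_\sigma x\|\leq\rho\|x\|\quad\forall x\in\R^n,\ \sigma\in\Sigma,
\end{equation}
for some $\rho\in(0,1)$. The induced matrix norm is also written $\|\cdot\|$.
The \emph{joint spectral radius} is
$\hat\rho=\lim_k\max_{|w|=k}|A_w|^{1/k}$, and the family is \emph{stable} if
$\hat\rho<1$. This is equivalent to the existence of a polyhedral LF. Indeed,
\eqref{eq:lf} gives $\hat\rho\leq\rho$, and if $\hat\rho<\rho<1$, then
$\max_{|w|<k}\rho^{-|w|}\|A_wx\|_\infty$ is an LF for large $k$.

The family is \emph{irreducible} if it leaves no nonzero proper subspace of
$\R^n$ invariant. It is \emph{strongly irreducible} if it leaves no nonempty
finite union of such subspaces invariant. A matrix is \emph{proximal} if it has
an algebraically simple eigenvalue whose modulus exceeds that of all the
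others.

We use two standard facts \cite{Jungers09}. The joint spectral radius of a
block triangular family is the largest of those of its diagonal blocks. An
irreducible family has a \emph{Barabanov norm}, that is, a norm $\nu$ with
$\max_\sigma\nu(A_\sigma x)=\hat\rho\,\nu(x)$ for all $x$.

\subsection{Hyperplane arrangements}\label{sec:arr}

A list of $H$ affine functions partitions $\R^n$ into \emph{faces}, according
to their signs in $\{-,0,+\}$. Faces of dimension $n$ are \emph{cells}, and
faces of dimension $0$ are \emph{vertices}. For fixed $n$, there are $O(H^n)$
faces. With $O(H^n\log H)$ operations, one can compute the faces, a point in
each \cite{Edels87}, and a data structure that locates a given point with
$O(\log H)$ operations \cite{Chazelle93}. Throughout, operations are exact
arithmetic operations and comparisons on real numbers.

\begin{theorem}[Beck \cite{Beck83}, see also \cite{Lund16}]\label{thm:beck}
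For each $n\geq2$, there are $\epsilon_n,\gamma_n\in(0,1)$ with the following
property. Let $Z\subset\R^n$ be finite and nonempty, and suppose that each
affine hyperplane contains fewer than $\epsilon_n\#Z$ points of $Z$. Then at
least $\gamma_n(\#Z)^n$ hyperplanes are affine hulls of $n$ points of $Z$.
\end{theorem}

\section{PROBLEM FORMULATION}\label{sec:problem}

The system under study is
\begin{equation}\label{eq:sys}
x_{k+1}=A_{\sigma_k}x_k,\qquad\sigma_k\in\Sigma,
\end{equation}
with arbitrary real matrices $A_\sigma$. An \emph{instance} consists of a
working polytope $\mx$, a target polytope $\mt\subset\interior(\mx)$ with
$0\in\interior(\mt)$, and a finite, possibly empty, collection of disjoint
polytopes $\mr_i\subseteq\cW:=\mx\setminus\mt$, called \emph{regions}. We
denote by $q$ the total number of facets of all these polytopes.

\begin{definition}\label{def:embed}
The \emph{embedding transition system} $\TS_e$ of an instance has state set
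$\R^n$, input set $\Sigma$ and transitions
\[
\delta(x,\sigma)=\begin{cases}A_\sigma x,&x\in\cW,\\ x,&x\notin\cW.\end{cases}
\]
The observation $h(x)$ is $i$ on $\mr_i$, $\emptyset$ on the rest of $\cW$,
$\Pi_\mt$ on $\mt$, and $\Pi_{\rm out}$ outside $\mx$. The number of classes of
$\approx$ for $\TS_e$ is denoted by $\beta$.
\end{definition}

The \emph{Lyapunov setting} is the special case in which \eqref{eq:lf} holds
and $\mt$, $\mx$ are sublevel sets of the LF. After scaling the state,
\begin{equation}\label{eq:levels}
\mt=\{x\mid\|x\|\leq1\},\qquad\mx=r\mt,\qquad r>1.
\end{equation}
Both sets are then positively invariant. The restriction of $\TS_e$ to $\mx$ is
the transition system of \cite{GDLB12}, and the exterior of $\mx$ adds one
isolated class.

\begin{example}\label{ex:run}
The example of \cite{GDLB12} has
\[
A_1=\begin{pmatrix}-0.65&0.32\\-0.42&-0.92\end{pmatrix},\
A_2=\begin{pmatrix}0.65&0.32\\-0.42&-0.92\end{pmatrix},
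\]
and an LF whose matrix $L$ has the rows $(-0.0625,1)$, $(0.6815,1)$,
$(0.9947,0.6868)$ and $(0.9947,-0.0678)$. A quotient with $9677$ states is
reported there for three regions and $r=10/5.063$.
\end{example}

\begin{problem}\label{prob:main}
Determine the systems \eqref{eq:sys} for which $\beta<\infty$ in every
instance, and compute the smallest quotient for these systems. In the Lyapunov
setting, determine the growth of $\beta$ with $r$.
\end{problem}

\section{GENERATING THE BISIMULATION QUOTIENT}\label{sec:gen}

A trajectory of \eqref{eq:sys}, taken together with its switching sequence, is
\emph{confined} if
\[
0<\inf_k|x_k|\leq\sup_k|x_k|<\infty.
\]
Its \emph{transition matrices} are $M_k=A_{\sigma_0\ldots\sigma_{k-1}}$,
$k\geq0$. The condition that governs existence is the following.

\smallskip
\noindent{\bf (F)} \emph{Along each confined trajectory, the transition
matrices take finitely many values.}
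\smallskip

For $\cK\subseteq\R^n$ and a word $w$, let
\[
\cK_w=\{x\mid A_ux\in\cK\text{ for all prefixes $u$ of $w$}\}.
\]
Call $w$ \emph{admissible} for $\cK$ if $\cK_w\neq\emptyset$, and let $\cM(\cK)$
be the set of products of admissible words. Call $w$ \emph{simple} if its
prefixes have pairwise distinct products.

\begin{proposition}\label{prop:tree}
Assume (F), and let $\cK$ be compact with $0\notin\cK$. Then there are finitely
many simple admissible words, and each element of $\cM(\cK)$ is the product of
one of them.
\end{proposition}
\begin{proof}
Suppose that $w=uvz$ with $v$ nonempty and $A_{uv}=A_u$. Then $A_{uz}=A_w$, and
every prefix product of $uz$ is a prefix product of $w$. Hence
$\cK_{uz}\supseteq\cK_w$. A shortest admissible word with a given product is
therefore simple.

The simple admissible words form a prefix-closed set. If this set were
infinite, K\"onig's lemma would give an infinite word with all its finite
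prefixes $w$ in the set. The sets $\cK_w$ are nested, compact and nonempty, so
they have a common point. The trajectory from this point is confined and has
pairwise distinct transition matrices, contrary to (F).
\end{proof}

Let $\cM\supseteq\cM(\cW)$ be a finite set of matrices, and put
\[
\cM^+=\{I\}\cup\{A_\sigma M\mid M\in\cM,\ \sigma\in\Sigma\}.
\]
Let $\cH(\cM)$ be the list of functions $x\mapsto cMx-b$, where $M\in\cM^+$ and
$cx\leq b$ is one of the $q$ facet inequalities of the instance.

\begin{proposition}\label{prop:faces}
Each face of $\cH(\cM)$ lies in one class of $\approx$. In particular,
$\beta=O((q\,\#\cM)^n)$ for fixed $n$ and $m$.
\end{proposition}
\begin{proof}
Let $x,y$ lie in the same face. Then $h(Mx)=h(My)$ for all $M\in\cM^+$. Given
$w$, let $u$ be its shortest prefix with $A_ux\notin\cW$, or $u=w$ if there is
none. Every proper prefix of $u$ is admissible for $\cW$, as witnessed by $x$.
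Thus every prefix $u'$ of $u$ satisfies $A_{u'}\in\cM^+$, and so
$h(A_{u'}x)=h(A_{u'}y)$. Since $h$ determines membership in $\cW$, we have
$\delta(x,w)=A_ux$ and $\delta(y,w)=A_uy$, and these states have the same
observation. The bound follows because $\cH(\cM)$ has at most $q(1+m\,\#\cM)$
members.
\end{proof}

The faces need not form a bisimulation. However, Prop.~\ref{prop:faces} allows
us to represent each face by any one of its points. This leads to
Alg.~\ref{alg:main}.

\begin{algorithm}[h]
\caption{Smallest bisimulation quotient}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A system satisfying (F), and an instance.
\ENSURE The quotient of $\TS_e$ by $\approx$.
\STATE Compute a finite set $\cM\supseteq\cM(\cW)$.
\STATE Compute the faces $\Phi$ of $\cH(\cM)$ and points $x_\Phi\in\Phi$.
\FORALL{faces $\Phi$ and inputs $\sigma$}
\STATE Give $\Phi$ the observation $h(x_\Phi)$, and let its $\sigma$-successor
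be the face containing $\delta(x_\Phi,\sigma)$.
\ENDFOR
\STATE Minimize this finite system by Hopcroft's algorithm \cite{Hopcroft71}.
Return it, with each state represented by the union of its faces.
\end{algorithmic}
\end{algorithm}

Step 1 can always be carried out by exploring the tree of simple admissible
words for $\cK=\mx\setminus\interior(\mt)$. Each $\cK_w$ is a finite union of
sets given by linear inequalities, so admissibility is decided by linear
programming.

\begin{theorem}\label{thm:exist}
For any matrices $A_1,\ldots,A_m\in\R^{n\times n}$, the following are
equivalent:
\begin{itemize}
\item[(a)] $\TS_e$ has a finite bisimulation quotient in every instance;
\item[(b)] it has one whenever $\mx$ and $\mt$ are cubes centered at the origin
and there is at most one region;
\item[(c)] condition (F) holds.
\end{itemize}
Under these conditions, Alg.~\ref{alg:main} terminates on every instance and
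returns the smallest bisimulation quotient.
\end{theorem}
\begin{proof}
Assume (c). Step 1 terminates by Prop.~\ref{prop:tree}, and
Prop.~\ref{prop:faces} gives (a). Faces lie in classes of $\approx$, and
$\delta(\cdot,\sigma)$ preserves $\approx$. By induction on $|w|$, the face
reached from $\Phi$ under $w$ in the finite system therefore lies in the class
of $\delta(x_\Phi,w)$. Hence minimization merges $\Phi$ and $\Phi'$ exactly
when $x_\Phi\approx x_{\Phi'}$, and the output is the quotient by $\approx$.

Clearly (a) implies (b). Now suppose that (c) fails, and take a confined
trajectory $x_k=M_kx_0$ with infinitely many distinct $M_k$. Let
$w_k=\sigma_0\ldots\sigma_{k-1}$. Choose cubes $\mx,\mt$ such that the closure
of the trajectory lies in $\interior(\cW)$. We show that (b) fails.

\emph{Case 1: the $M_k$ are unbounded.} Use no regions. The sets
\[
U_k=\{y\mid\delta(y,w_k)\in\cW\}=\cW_{w_k}
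\]
decrease with $k$. Each is a neighborhood of $x_0$ and a union of classes of
$\approx$. If $\beta<\infty$, they are eventually constant. Then some ball $O$
around $x_0$ satisfies $M_kO\subseteq\mx$ for all $k$. This bounds the $M_k$,
a contradiction.

\emph{Case 2: the $M_k$ are bounded.} There is an open ball $O$ around $x_0$
with $M_kO\subseteq\cW$ for all $k$. Take pairwise distinct matrices $M_{k_j}$
converging to a matrix $M$. The point $z=Mx_0$ lies in $\interior(\cW)$, so
$z\neq0$. Countably many proper subspaces cannot cover the space of rows.
Hence there is a row $c$ such that $cz=1$ and the rows $cM_{k_j}$ are pairwise
distinct.

Let $C\subseteq\cW$ be a cube centered at $z$, and let
$\mr_1=\{y\in C\mid cy\geq1\}$. After shrinking $O$, we have
$M_{k_j}O\subseteq C$ for all large $j$. For these $j$,
\begin{equation}\label{eq:cuts}
\{y\in O\mid\delta(y,w_{k_j})\in\mr_1\}=\{y\in O\mid cM_{k_j}y\geq1\}.
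\end{equation}
Since $cMx_0=1$, the functional $cM$ takes values on both sides of $1$ in $O$.
So does $cM_{k_j}$ for large $j$. The hyperplanes $cM_{k_j}y=1$ are thus
distinct and cross $O$, so infinitely many of the sets \eqref{eq:cuts} are
distinct. Each is the intersection of $O$ with a union of classes. Therefore
$\beta=\infty$.
\end{proof}

A stable system has no confined trajectory, so Thm.~\ref{thm:exist} contains
the existence theorem of \cite{GDLB12}. It also yields a converse.

\begin{corollary}\label{cor:converse}
Suppose that every $A_\sigma$ is nonsingular and Schur. Then a finite
bisimulation quotient exists in every instance if and only if the system has a
polyhedral LF.
\end{corollary}
\begin{proof}
It remains to show that (F) fails if $\hat\rho\geq1$. Put the family in block
upper triangular form with irreducible diagonal blocks. Take the first block
whose joint spectral radius is at least $1$, and set the coordinates of all
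later blocks to zero. The dynamics become
\[
z^+=B_\sigma z+C_\sigma y,\qquad y^+=F_\sigma y,
\]
where $\{F_\sigma\}$ is the chosen block and $\{B_\sigma\}$ is stable (or $z$
is absent).

Let $\nu$ be a Barabanov norm for $\{F_\sigma\}$. Let $\omega\geq1$ bound the
induced norms of all $F_\sigma^{\pm1}$, and choose $l\geq1$ such that $F_1^l$
has induced norm at most $1$. Start from $\nu(y)=1$ and repeat the following
rule. If $\nu(y)\leq1$, apply one subsystem that does not decrease $\nu(y)$.
Otherwise, apply subsystem $1$ for $l$ steps. After each use of the rule,
$\omega^{-l}\leq\nu(y)\leq\omega$. Thus $y_k$ is bounded and bounded away from
zero. The sequence $z_k$ is bounded, being the state of an exponentially stable
system with a bounded input. The trajectory is therefore confined. Its
transition matrices are distinct, because $0<|\det A_\sigma|<1$ for all
$\sigma$.
\end{proof}

\begin{example}
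Condition (F) goes beyond stability in several ways.
\begin{itemize}
\item A single matrix has a confined trajectory exactly when it has an
eigenvalue of modulus one. So (F) holds if and only if it has no such
eigenvalue or has finitely many distinct powers.
\item Each of the unstable matrices
$\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ increases the
product of the two coordinates by a positive definite quadratic form. This pair
has no confined trajectory and satisfies (F).
\item The scalar pairs $\{2,1/2\}$ and $\{2,1/3\}$ both have confined
trajectories. The first satisfies (F) and the second does not.
\end{itemize}
\end{example}

\section{SIZE OF THE BISIMULATION QUOTIENT}\label{sec:size}

For the rest of the paper, we work in the Lyapunov setting \eqref{eq:levels}.
Implied constants may depend on the matrices $A_\sigma$ and on $L$, but not on
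$r$ or on the regions. Define
\[
\cS_r=\{M\in\cS\mid\|M\|>1/r\},\qquad N(r)=\#\cS_r,
\]
and, for $t>0$,
\begin{equation}\label{eq:s}
\begin{split}
p(t)&=\lim_{k\to\infty}\Big(\sum_{|w|=k}\|A_w\|^t\Big)^{1/k},\\
s&=\inf\{t>0\mid p(t)<1\}.
\end{split}
\end{equation}
The limit exists by submultiplicativity and does not depend on the norm. The
number $(p(t)/m)^{1/t}$ is known as the $t$-radius of the family \cite{Jia95}.
By \eqref{eq:lf}, $p(t)\leq m\rho^t$ and $p(t+\tau)\leq\rho^\tau p(t)$ for
$\tau>0$. Hence $s\leq\log m/\log(1/\rho)$, and $p(t)<1$ for all $t>s$.

\subsection{Upper bound}

\begin{proposition}\label{prop:count}
For each fixed $t>s$, $N(r)=O(r^t)$. If $m\geq2$, the matrices are nonsingular,
the family is irreducible and $\cS$ is free, then $s>0$, $p(s)=1$ and
$N(r)=\Theta(r^s)$.
\end{proposition}
\begin{proof}
The first claim follows from $N(r)\leq r^t\sum_w\|A_w\|^t$, since the series
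converges. For the second, let $\omega=\max_\sigma\|A_\sigma^{-1}\|$. Then
$p(t)\geq m\omega^{-t}$ and $p(t+\tau)\geq\omega^{-\tau}p(t)$. So $p$ is
continuous and exceeds $1$ near $0$, which gives $s>0$ and $p(s)=1$.

For a probability measure $\mu$ on the unit sphere of rows, define a measure
$\mu'$ by
\[
\int\varphi\,d\mu'=\sum_\sigma\int|vA_\sigma|^s\,
\varphi\Big(\frac{vA_\sigma}{|vA_\sigma|}\Big)\,d\mu(v).
\]
Normalizing $\mu'$ gives a weak-$*$ continuous self-map of the set of
probability measures. By the Schauder--Tychonoff theorem, $\mu'=\theta\mu$ for
some $\mu$ and some $\theta>0$. For a matrix or a column $M$, put
$e(M)=\int|vM|^s\,d\mu(v)$. Then
\begin{equation}\label{eq:eigen}
\sum_\sigma e(A_\sigma M)=\theta\,e(M).
\end{equation}
The columns $x$ with $e(x)=0$ form a proper subspace. It is invariant by
\eqref{eq:eigen}, so it is $\{0\}$. Thus $e(M)>0$ for $M\neq0$, and
$e(M)=\Theta(\|M\|^s)$ by continuity and homogeneity. Iterating
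\eqref{eq:eigen} gives $\theta=p(s)=1$.

The words with $\|A_w\|>1/r$ form a finite prefix-closed set, which has $N(r)$
elements by freeness. Let $\mathcal{L}$ be the set of their one-letter
extensions that lie outside this set. Then $\#\mathcal{L}=(m-1)N(r)+1$, and
\eqref{eq:eigen} gives $\sum_{w\in\mathcal{L}}e(A_w)=e(I)$. Each
$w\in\mathcal{L}$ satisfies $1/(\omega r)<\|A_w\|\leq1/r$. Every term of the
sum is therefore $\Theta(r^{-s})$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:upper}
In the Lyapunov setting, $\beta=O((qN(r))^n)$, and Alg.~\ref{alg:main} can be
implemented with $O\big((qN(r))^n\log(qN(r))\big)$ operations. In particular,
$\beta=O(q^nr^{nt})$ for each fixed $t>s$.
\end{theorem}
\begin{proof}
If $x$ and $Mx$ lie in $\cW$, then $\|M\|>1/r$. So we may take $\cM=\cS_r$.
Every prefix product of a word with product in $\cS_r$ is also in $\cS_r$.
Hence $\cS_r$ is found by a search from $I$ that multiplies on the left by each
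$A_\sigma$, discarding repetitions and matrices of norm at most $1/r$. With a
balanced search tree, this takes $O(N(r)\log(2N(r)))$ operations. The
arrangement has $H=O(qN(r))$ functions. Its construction and the $O(H^n)$ point
locations cost $O(H^n\log H)$ by Sec.~\ref{sec:arr}, and so does Hopcroft's
algorithm. The size bounds follow from Props.~\ref{prop:faces} and
\ref{prop:count}.
\end{proof}

\subsection{Lower bound}

The upper bound is not always attained. For the single matrix $I/2$ with no
regions, $\beta=\Theta(N(r))$ in every dimension. We prove that it is attained
under the following conditions, which are assumed throughout this subsection.
\begin{itemize}
\item[(H1)] $n\geq2$, and every $A_\sigma$ is nonsingular.
\item[(H2)] The family is strongly irreducible.
\item[(H3)] Some product $T\in\cS$ is proximal.
\item[(H4)] For some $\kappa$ and every nonzero row $c$ of $L$, the map
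$M\mapsto cM$ is at most $\kappa$-to-one on $\cS$.
\end{itemize}
Freeness is not assumed. Since $\cS$ is countable, (H4) holds with $\kappa=1$
for almost every $L$, whatever the system.

\begin{proposition}\label{prop:general}
There is a sequence $P_1,P_2,\ldots$ in $\cS$ such that, for every row
$v\neq0$, column $x\neq0$ and $b\in\R$, the equality $vP_kx=b$ holds for at
most $n^2$ indices $k$.
\end{proposition}
\begin{proof}
The Zariski closure $G$ of the semigroup $\cS$ in $\GL_n(\R)$ is a group. Its
Zariski identity component $G^0$ has finite index, is Zariski open in $G$, and
is irreducible as an algebraic set (see, e.g., \cite{BQ16}). In particular,
$\cS\cap G^0$ is Zariski dense in $G^0$. No nonzero proper subspace is
$G^0$-invariant, since its finitely many $G$-translates would contradict (H2).

The function $g\mapsto vgx$ is not constant on $G^0$. Otherwise, the vectors
$gx-g'x$ with $g,g'\in G^0$ would span a $G^0$-invariant subspace of $\ker v$.
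This subspace would be zero, so $G^0$ would fix $x$, which is impossible for
$n\geq2$.

Let $d\leq n^2$ be the dimension of the affine hull of $G^0$. Choose
$P_k\in\cS\cap G^0$ successively, outside the affine hull of every set of at
most $d$ earlier terms. None of these finitely many hulls contains $G^0$, so
the choice is possible by irreducibility and density. Any $d+1$ terms are then
affinely independent and have the same affine hull as $G^0$. Hence the affine
function $g\mapsto vgx-b$ vanishes at no more than $d$ terms.
\end{proof}

The next statement turns any set of functionals of comparable length into an
arrangement with many vertices in a bounded set.

\begin{proposition}\label{prop:vertices}
Given $0<\ell_0\leq\ell_1$, there are an integer $K$ and constants $C,\gamma>0$
with the following property. For every finite nonempty set $V$ of rows with
Euclidean norms in $[\ell_0,\ell_1]$, the arrangement
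\begin{equation}\label{eq:arr}
vP_kx=1,\qquad v\in V,\quad1\leq k\leq K,
\end{equation}
has at least $\gamma(\#V)^n$ vertices in the ball $|x|\leq C$.
\end{proposition}
\begin{proof}
Put $g=1+\log_2K$ and $\epsilon=2n^2g/K$. Fix $K$ so large that
$\epsilon<\epsilon_n$ and $n\epsilon\leq\gamma_n/2$. For each set of $n^2+1$
indices $k\leq K$, the maximum of $|vP_kx|$ over these indices is continuous in
$(v,x)$. By Prop.~\ref{prop:general}, it is positive on the compact set
$\ell_0\leq|v|\leq\ell_1$, $|x|=1$. So there is $\eta>0$ such that, for all
such $v$ and $x$, at most $n^2$ indices $k\leq K$ satisfy $|vP_kx|<\eta$.

The \emph{multiplicity} of a row $z$ is the number of pairs $(v,k)$ with
$v\in V$, $k\leq K$ and $vP_k=z$. It is at most $K$, as the $P_k$ are
nonsingular. Thus, for some power of two $\tau\leq K$, the set $Z$ of rows with
multiplicity in $[\tau,2\tau)$ accounts for at least $K\#V/g$ pairs. Hence
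\begin{equation}\label{eq:Z}
\#Z\geq\frac{K\,\#V}{2\tau g}\geq\frac{\#V}{2g}.
\end{equation}
Consider an affine hyperplane of rows, or a slab $\{z\mid|zx|<\eta\}$ with
$|x|=1$. Either set contains $vP_k$ for at most $n^2\#V$ pairs. It therefore
contains at most $n^2\#V/\tau\leq\epsilon\#Z$ points of $Z$. By
Thm.~\ref{thm:beck}, at least $\gamma_n(\#Z)^n$ hyperplanes are affine hulls of
tuples $(z_1,\ldots,z_n)\in Z^n$.

Call a tuple \emph{good} if each $z_i$ is at distance at least $\eta$ from the
linear span of $z_1,\ldots,z_{i-1}$. Given these earlier rows, choose a unit
column $x$ that they annihilate. A row $z_i$ violating the condition lies in
the slab of $x$. So at most $n\epsilon(\#Z)^n$ tuples are not good, and at
least $\gamma_n(\#Z)^n/2$ hyperplanes are affine hulls of good tuples.

The matrix with rows given by a good tuple has determinant of modulus at least
$\eta^n$, and its entries are bounded independently of $V$. The equations
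$z_ix=1$ thus have a unique solution $x$, with $|x|\leq C$ for a constant $C$.
This solution is a vertex of \eqref{eq:arr}, and the affine hull of the tuple
is $\{z\mid zx=1\}$. Distinct hulls give distinct vertices. By \eqref{eq:Z},
we may take $\gamma=\gamma_n/(2(2g)^n)$.
\end{proof}

We now fix some objects derived from (H3). If $\lambda$ is the dominant
eigenvalue of $T$, then $\lambda$ is real and
\begin{equation}\label{eq:rankone}
\lambda^{-j}T^j\longrightarrow af\qquad(j\to\infty)
\end{equation}
for a nonzero column $a$ and a nonzero row $f$. By Prop.~\ref{prop:general},
the rows $fP_k$ span the space of rows. Choose a set $\cE\subseteq\cS$ of $n$
products such that the rows $fE$, $E\in\cE$, form a basis. Then
$\max_{E\in\cE}|fEM|$ is a norm on matrices. So there is $\alpha>0$ such that
every $M\in\cS$ has some $E_M\in\cE$ with
\begin{equation}\label{eq:EM}
|fE_MM|\geq\alpha\|M\|.
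\end{equation}
Prop.~\ref{prop:general} also shows that no finite union of proper subspaces
contains all the vectors $P_ka$.

\begin{proposition}\label{prop:doubling}
For each fixed $C_0\geq1$, $N(C_0r)=O(N(r))$. Moreover, there is $\Lambda>1$
with $N(\Lambda r)\geq2N(r)$ for all $r>1$.
\end{proposition}
\begin{proof}
Choose $l$ with $\rho^l\leq1/C_0$, and let $A_w\in\cS_{C_0r}$. Delete the last
$l$ letters of $w$, or all of them if $|w|<l$. The remaining word has its
product in $\cS_r$. Hence $N(C_0r)\leq(1+m+\cdots+m^l)N(r)$.

For the second claim, choose $J_1,\ldots,J_{2n}\in\cS$ such that the vectors
$J_ia$ are pairwise nonparallel. Let $\Omega_i$ be the set of matrices of
Euclidean operator norm $1$ whose range is the line through $J_ia$. These sets
are compact and pairwise disjoint. Put $\Psi(i,M)=J_iT^jE_MM$. By
\eqref{eq:rankone} and \eqref{eq:EM}, the distance from
$\Psi(i,M)/|\Psi(i,M)|$ to $\Omega_i$ tends to zero as $j\to\infty$, uniformly
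in $M\in\cS$. Fix $j$ so large that $\Psi(i,M)$ determines $i$. There are $n$
possibilities for $E_M$, so $\Psi$ is at most $n$-to-one by (H1). Let
$\Lambda>1$ bound all the norms $\|(J_iT^jE)^{-1}\|$ with $E\in\cE$. Then
$\Psi$ maps $\{1,\ldots,2n\}\times\cS_r$ into $\cS_{\Lambda r}$, which proves
the claim.
\end{proof}

Many cells do not by themselves give many classes, because crossing a
hyperplane need not change any observation. In the next proof, a high power of
$T$ directs all the relevant trajectories toward one facet of $\mt$, where
every crossing is observed.

\begin{theorem}\label{thm:lower}
In the Lyapunov setting, assume (H1)--(H4). There is $c_1>0$ such that
$\beta\geq c_1N(r)^n$ for every $r>1$ and every choice of regions. Hence
$\beta=\Theta(N(r)^n)$ when $q$ is bounded.
\end{theorem}
\begin{proof}
\emph{Step 1: choice of a facet.} Let $\mathcal{C}$ consist of the nonzero rows
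of $L$ and their negatives, so that $\|y\|=\max_{c\in\mathcal{C}}cy$. Choose
$J\in\cS$ with $(c-c')Ja\neq0$ for all distinct $c,c'\in\mathcal{C}$, and put
$a_0=Ja/\|Ja\|$. Exactly one $c\in\mathcal{C}$ satisfies $ca_0=1$. The open
cone
\[
Y=\{y\mid cy>c'y\text{ for all }c'\in\mathcal{C}\setminus\{c\}\}
\]
contains $a_0$, and $\|y\|=cy$ on $Y$. Let $Q_j=\lambda^{-j}JT^j/\|Ja\|$. Then
$Q_j\to a_0f$, and therefore
\begin{equation}\label{eq:Q}
cQ_j\to f,\qquad Q_j-a_0cQ_j\to0.
\end{equation}

\emph{Step 2: many vertices in a small ball.} Let $t>1$. By
Prop.~\ref{prop:doubling}, $\cS_{\Lambda t}\setminus\cS_t$ has at least $N(t)$
elements. At least $N(t)/n$ of them have the same value $E$ of $E_M$. Let
$\mathcal{B}$ be the set of matrices $tEM$ for these $M$. Since
$1/\Lambda<\|tM\|\leq1$, the matrices $B\in\mathcal{B}$ are bounded
independently of $t$, and $|fB|\geq\alpha/\Lambda$.

By \eqref{eq:Q}, there are $j_0$ and $0<\ell_0\leq\ell_1$, independent of $t$,
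such that for all $j\geq j_0$ the rows in
\[
V=\{cQ_jB\mid B\in\mathcal{B}\}
\]
have Euclidean norms in $[\ell_0,\ell_1]$. Up to a common scalar, these rows
are $cJT^jEM$, and the products $JT^jEM$ are distinct. So (H4) gives
$\#V\geq N(t)/(n\kappa)$.

Take $K,C,\gamma$ from Prop.~\ref{prop:vertices}, and put
$\ell_2=\ell_1\max_{k\leq K}|P_k|$. Cover the ball $|x|\leq C$ by a fixed
finite collection of open balls of diameter at most $1/(2\ell_2)$. One of them,
$O$, contains at least $\gamma'N(t)^n$ vertices of \eqref{eq:arr}. The constant
$\gamma'>0$, the integer $K$ and the covering depend on neither $t$ nor $j$.

\emph{Step 3: crossings in $O$ are observed.} Let $z=cQ_jBP_k$, with
$B=tEM\in\mathcal{B}$ and $k\leq K$, and suppose that the hyperplane $zx=1$
meets $O$. Then $1/2\leq zx\leq3/2$ for all $x\in O$. The point $y=Q_jBP_kx$
satisfies $cy=zx$ and
\[
y-(zx)a_0=(Q_j-a_0cQ_j)BP_kx.
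\]
Here $|BP_kx|$ is bounded independently of $t$ and $j$, and the compact segment
$\{\tau a_0\mid1/2\leq\tau\leq3/2\}$ lies in the open set $Y$. By
\eqref{eq:Q}, we can fix $j\geq j_0$, independently of $t$, so that all such
points $y$ lie in $Y$. Then $y\in\mt$ if and only if $zx\leq1$.

Put $\xi(x)=t\lambda^{-j}x/\|Ja\|$, and let $w$ be a word with
$A_w=JT^jEMP_k$. Then $y=A_w\xi(x)$. There is a constant $C_0\geq1$ with
$\|\xi(x)\|\leq C_0t$ on $O$. Suppose that $r>C_0$, and take $t=r/C_0$, so that
$\xi(O)\subseteq\mx$. As $\mx$ and $\mt$ are positively invariant,
\begin{equation}\label{eq:observe}
\delta(\xi(x),w)\in\mt\iff zx\leq1\qquad(x\in O).
\end{equation}
Two points of $O$ in different cells of \eqref{eq:arr} are strictly separated
by one of its hyperplanes, which meets $O$ by convexity. By
\eqref{eq:observe}, their images under $\xi$ are not equivalent. Thus $\beta$
is at least the number of cells that meet $O$.

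\emph{Step 4: from vertices to cells.} Choose a linear functional $\varphi$
that is nonconstant on every line obtained by intersecting hyperplanes of
\eqref{eq:arr}. Let $x^*\in O$ be a vertex, and take $n$ independent
hyperplanes through it. They define $2^n$ closed simplicial cones, and on one
of them $x^*$ is the unique minimizer of $\varphi$. Some cell inside this cone
has $x^*$ in its closure. That cell meets $O$, and $x^*$ is the unique
minimizer of $\varphi$ on its closure. Distinct vertices therefore give
distinct cells.

We conclude that $\beta\geq\gamma'N(r/C_0)^n$ for $r>C_0$. The first part of
Prop.~\ref{prop:doubling} now gives the stated bound for these $r$. For
$r\leq C_0$, it holds after decreasing $c_1$, because $N(r)\leq N(C_0)$. The
matching upper bound is Thm.~\ref{thm:upper}.
\end{proof}

\subsection{Generic systems}

Call the system \emph{generic} if the $mn^2$ entries of its matrices are
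algebraically independent over $\Q$. The stable systems form a nonempty open
set, and Lebesgue-almost all of them are generic. We use two published results.
\begin{itemize}
\item Every Zariski dense subsemigroup of $\GL_n(\R)$ contains a proximal
matrix (Gol'dsheid and Margulis \cite{GM89}, see also \cite{BQ16}).
\item In the $\Q$-algebra generated by $m\geq2$ matrices of size $n\times n$
whose entries are independent indeterminates, every nonzero element has nonzero
determinant. This is Amitsur's theorem that the algebra is a domain whose ring
of central fractions is a division algebra \cite[Sec.~3.2]{Rowen80}.
\end{itemize}

\begin{proposition}\label{prop:generic}
If $n,m\geq2$ and the system is generic, then $\cS$ is free, (H1)--(H3) hold,
and (H4) holds with $\kappa=1$ for every $L$.
\end{proposition}
\begin{proof}
Condition (H1) is immediate. Distinct words $u,w$ give distinct products of
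indeterminate matrices. To see this, substitute
$\left(\begin{smallmatrix}m+1&\sigma\\0&1\end{smallmatrix}\right)\oplus I_{n-2}$
for the $\sigma$-th matrix. The $(1,2)$ entry of a product then lists the
letters of the word in base $m+1$. By Amitsur's theorem, $\det(A_u-A_w)$ is a
nonzero rational polynomial in the entries, so it does not vanish for a generic
system. This proves freeness and (H4).

Let $G$ be the Zariski closure of $\cS$ in $\GL_n(\mathbb{C})$, and let
$\mathfrak{g}$ be its Lie algebra. The coefficients of the characteristic
polynomial of $A_\sigma$, other than the leading one, are algebraically
independent. Hence so are the eigenvalues, and distinct monomials in them have
distinct values. By the Vandermonde determinant, the powers of $A_\sigma$ are
Zariski dense among the invertible matrices that are diagonal in an eigenbasis
of $A_\sigma$. Thus $\mathfrak{g}$ contains every matrix that is diagonal in
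this basis, including $A_\sigma$.

Choose an eigenbasis of $A_1$ that is algebraic over the field generated by the
entries of $A_1$. In this basis, all entries of $A_2$ are nonzero by algebraic
independence. Since $\mathfrak{g}$ contains the diagonal matrices, it is the sum
of its weight spaces under their adjoint action. As $A_2\in\mathfrak{g}$, it
contains every off-diagonal matrix unit. So $G=\GL_n(\mathbb{C})$, and $\cS$ is
Zariski dense in $\GL_n(\R)$. This gives (H3). It also gives (H2), because
leaving a finite union of subspaces invariant is a Zariski closed condition.
\end{proof}

\begin{theorem}\label{thm:generic}
Let $n,m\geq2$. For every generic stable system and every polyhedral LF
\eqref{eq:lf} for it, there are $c_1,c_2>0$ such that
\[
c_1\,r^{ns}\leq\beta\leq c_2\,q^n\,r^{ns}
\]
for all $r>1$ in \eqref{eq:levels} and all choices of regions. Here $s>0$ is
the unique solution of $p(s)=1$. For bounded $q$, Alg.~\ref{alg:main} computes
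the smallest quotient with $O(\beta\log\beta)$ operations. The same conclusions
hold for every system and LF such that $\cS$ is free and (H1)--(H4) hold.
\end{theorem}
\begin{proof}
By Prop.~\ref{prop:generic}, it suffices to prove the last sentence.
Prop.~\ref{prop:count} gives $N(r)=\Theta(r^s)$ and $p(s)=1$. The solution is
unique because $p(t+\tau)\leq\rho^\tau p(t)$. The remaining claims follow from
Thms.~\ref{thm:upper} and \ref{thm:lower}.
\end{proof}

\begin{example}[Example \ref{ex:run} continued]
This system is rational, so we check the hypotheses directly. The matrix $A_1$
has trace $-1.57$ and determinant $0.7324$, and $A_2$ has trace $-0.27$ and
determinant $-0.4636$. So (H1) holds and $A_2$ is proximal. A finite invariant
set of lines can contain only the two eigenlines of $A_2$, and $A_1^2$ would
fix each of its members. But the eigenvalues of $A_1$ are neither real nor
purely imaginary, so $A_1^2$ has no real eigenvector. This proves (H2).

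Let $\mathbb{Z}_{(2)}$ be the ring of rationals with odd denominator. Each row
$c$ of $L$ is proportional to $(1,y)$ with $y\in\mathbb{Z}_{(2)}$. Right
multiplication by $A_\sigma$ replaces $y$ by
\[
y'=\frac{32-92y}{65(-1)^\sigma-42y},
\]
where the denominator is a unit of $\mathbb{Z}_{(2)}$. From the third step on,
$y\in32\mathbb{Z}_{(2)}$. For such $y$, we have
$y'/32\equiv(-1)^\sigma\pmod4$. Hence, if $cA_u=cA_w$ and $|u|,|w|\geq4$, the
last letters of $u$ and $w$ agree and can be cancelled. Cancel until one of the
words has length at most $3$. The other then has bounded length, since
$cA_{w'}$ is never zero and tends to zero uniformly as $|w'|\to\infty$. So $w$
is obtained from $u$ by replacing a prefix of bounded length with a word of
bounded length. The fibers of $w\mapsto cA_w$ thus have bounded size, which
proves (H4). It also proves freeness, as $A_u=A_w$ with $u\neq w$ would put the
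$k+1$ distinct words $u^iw^{k-i}$ in one fiber for every $k$.

Therefore $\beta=\Theta(r^{2s})$ for bounded $q$. From
$|M|\geq|\det M|^{1/2}$ we obtain $p(t)\geq0.7324^{t/2}+0.4636^{t/2}$, which
exceeds $1$ at $t=2.7$. Hence $2s>5.4$.
\end{example}

\begin{remark}[Synthesis and verification]
In the Lyapunov setting, the output of Alg.~\ref{alg:main} can replace the
quotient in the temporal logic procedures of \cite{GDLB12}, since these need
only bisimilarity. The proof of Thm.~\ref{thm:lower} uses only the observation
$\Pi_\mt$. Its bound therefore holds for every partition of $\mx$ whose blocks
determine which switching words lead into $\mt$. We make no such claim for
abstractions that discard the switching labels or are built for one fixed
formula.
\end{remark}

\section{CONCLUSIONS}\label{sec:concl}

Condition (F) characterizes the switched linear systems whose stopped dynamics
have a finite bisimulation in every polytopic instance, and one algorithm
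computes the smallest quotient for all of them. In the Lyapunov setting, with a
bounded number of facets, this quotient has $O(N(r)^n)$ states, and the bound
is attained under (H1)--(H4). For almost every stable system with $n,m\geq2$,
the size is $\Theta(r^{ns})$. For these systems, the exponent is the same for
all polyhedral LFs and all regions with a bounded number of facets, and no
bisimulation algorithm can lower it. The exact growth for the remaining
systems, such as the reducible ones, is left open.

\end{document}
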